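# The Diffeological Semantics of Recursion Captures the Smooth Real Functionals Exactly up to Order Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vákár proves forward-mode automatic differentiation correct for a language with recursion by interpreting it in $\omega$-diffeological spaces. On first-order programs, this model agrees with ordinary calculus. We determine how far up the type hierarchy the agreement extends. For types built from $\mathbf{real}$ by products and function types, we compare the hereditarily total elements of the model with the total smooth functionals of the diffeological hierarchy. Every smooth functional of a type is represented by a total element if and only if the type has order at most two. Every total element represents a smooth functional if and only if the type has order at most three. Both limits come from explicit examples. Any extension of our third-order example to partial arguments, combined with elementary functions and a differentiation operator, yields a real function that is discontinuous or has a non-open domain. The $\omega$-cpo structure of the model is not the cause. We prove that smooth maps between interpretations of types, including recursive types, are automatically $\omega$-continuous. Hence plain diffeological spaces already model term and type recursion.

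## 1 Introduction

Many primitives of differentiable programming take functions as arguments. Examples are integration, differential equation solvers, and differentiation itself. Such a primitive is usually specified on total smooth functions. In a language with logarithms, conditionals or recursion, it will also be passed partial functions, and its specification has to be extended to them.

There is a standard semantics for each situation. Huot, Staton and Vákár [HSV20] interpret a total language in diffeological spaces, where a function type consists of all smooth maps. Vákár [Vák20] treats partiality by allowing smooth maps with open domains. To treat recursion, he adds a chain-complete order and requires maps to be $\omega$-continuous. He then proves forward-mode automatic differentiation (AD) correct in the resulting category $\omega\mathbf{Diff}$.

One of his arguments that $\omega\mathbf{Diff}$ is the right model is its conservativity: programs between first-order types denote smooth maps in the usual sense. This leaves open what happens at the types of higher-order primitives. Does every total smooth functional survive in the partial model? Are all total elements of the partial model smooth functionals?

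For continuous functionals, the corresponding questions have positive answers at every type, over the natural numbers [Ers77, Ber93] and over the interval domain of reals [Nor05, §2]. We show that for smooth functionals both answers are negative, and we find the exact orders at which they fail. For types built from $\mathbf{real}$, $\times$ and $\to$, the answers are as follows.

| Order of the type | Every smooth functional is represented | Every total element represents a smooth functional |
|---|---|---|
| at most 2 | yes | yes |
| 3 | no | yes |
| at least 4 | no | no |

One might suspect that functionals are lost because $\omega$-continuity has been imposed. We show that this requirement removes no smooth map at any type. In particular, diffeological spaces suffice for recursion, contrary to the expectation in [Vák20, §2] that motivates the introduction of $\omega\mathbf{Diff}$.

## 2 Key Ideas

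Call a type *simple* if it is built from $\mathbf{real}$ by $\times$ and $\to$. Its order is defined by
$$\operatorname{ord}\mathbf{real}=0,\quad \operatorname{ord}(\sigma\times\tau)=\max(\operatorname{ord}\sigma,\operatorname{ord}\tau),\quad \operatorname{ord}(\sigma\to\tau)=\max(1+\operatorname{ord}\sigma,\operatorname{ord}\tau).$$
A simple type $\tau$ has a total interpretation $E_\tau$ in diffeological spaces and a partial interpretation $P_\tau$ in $\omega\mathbf{Diff}$. An element of $P_\tau$ *realizes* an element of $E_\tau$ if the two agree hereditarily. It is *total* if, hereditarily, it sends equivalent total arguments to equivalent total results. Section 4.1 gives the definitions.

**Theorem (Limits of conservativity, Thm. 6.3).** *Let $\tau$ be a simple type. Every element of $E_\tau$ has a realizer iff $\operatorname{ord}\tau\le2$. Every total element of $P_\tau$ realizes an element of $E_\tau$ iff $\operatorname{ord}\tau\le3$.*

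We begin by eliminating the order structure. Let $f_0\le f_1\le\cdots$ be smooth partial functions with union $f$. Consider the curve that has value $f_n$ for $\frac1{n+1}\le|t|<\frac1n$ and value $f$ at $t=0$. It jumps infinitely often, but only the domains jump, and the joint domain is open. The curve is therefore smooth. A map that respects all such curves must preserve the order and the suprema of chains.

**Theorem (Automatic continuity, Thm. 3.5).** *For all closed types $\sigma,\tau$, including sums and recursive types, every smooth partial map from $P_\sigma$ to $P_\tau$ is $\omega$-continuous.*

The positive results rest on a fact from analysis. The derivative of a smooth functional $F:C^\infty(\mathbb R)\to\mathbb R$ is a compactly supported distribution, and its support and order are locally bounded. So $F$ locally reads its argument only on a compact set. This lets us extend $F$ to partial arguments.

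The third-order example uses the order of that distribution. We construct a functional $\Psi$ that evaluates its argument $F$ at the constant function $m$ only if the derivative of $F$ at $0$ violates a bound of order $m$. Along a smooth family of arguments, only finitely many $m$ are used locally. This makes $\Psi$ smooth.

A realizer of $\Psi$, however, must make a commitment. For some $n$, it must return an answer on the zero functional restricted to $\{f: f(0)<n\}$. We perturb this argument by a small multiple of $f^{(2n+1)}(0)$, which forces $\Psi$ to read the value at the constant $n$. That constant lies outside the domain of the unperturbed argument. We can therefore let the value there blow up as the perturbation vanishes, and still have a smooth family.

At order four, the commitment becomes information that a functional can use. We write down a series whose terms vanish from some point on for every total third-order argument, and whose sum is computable from the commitment. The sum is a total element of the model. Yet it is discontinuous along a smooth curve of realizable functionals.

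## 3 Recursion in plain diffeological spaces

### 3.1 Preliminaries

The definitions and facts in this subsection are recalled from [Vák20, §§4, 8].

**Diffeological spaces.** A diffeological space is a set $X$ with a class of maps $U\to X$, called *plots*, where $U$ ranges over open subsets of Euclidean spaces. Plots include the constant maps and are closed under smooth reparametrization and gluing along open covers. A map is *smooth* if it sends plots to plots. The resulting category $\mathbf{Diff}$ has products, coproducts and exponentials. The plots of $Y^X$ are the curried smooth maps $U\times X\to Y$. A subset of $X$ is *D-open* if its preimage under every plot is open.

**Partial maps.** A plot of $X_\bot=X\cup\{\bot\}$ is a map that takes values in $X$ on an open set and is a plot of $X$ there. We write $X\rightharpoonup Y$ for the exponential $(Y_\bot)^X$ in $\mathbf{Diff}$, and call its elements *smooth partial maps*. They are closed under composition and under restriction to D-open sets. By gluing, a family of smooth partial maps that agree on overlaps has a smooth union.

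**$\omega$-diffeological spaces.** An $\omega$-diffeological space, or $\omega$-ds, is a diffeological space with an $\omega$-cpo structure such that the pointwise supremum of a chain of plots is a plot. Here chains are increasing sequences. The morphisms of $\omega\mathbf{Diff}$ are the smooth $\omega$-continuous maps. Products, coproducts and $X_\bot$ carry the usual orders. The exponential consists of the morphisms, with pointwise order and suprema. Its plots are the curried morphisms $U\times X\to Y$, where $U$ is discretely ordered.

**Types.** The language has types $\mathbf{real}$, $\mathbf 0$, $\mathbf 1$, sums, products, function types and recursive types. We write $P_\tau$ for the interpretation of $\tau$. The space $P_{\mathbf{real}}$ is $\mathbb R$ with the discrete order, and $P_{\sigma\to\tau}$ is the exponential $((P_\tau)_\bot)^{P_\sigma}$ in $\omega\mathbf{Diff}$.

A recursive type $\mu a.\tau$ denotes a bilimit $D$ of spaces $D_n$. Here $D_0$ is empty, and $D_{n+1}$ interprets $\tau$ with $D_n$ in place of $a$. We need only one property of bilimits. There are morphisms
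$$p_n:D\to (D_n)_\bot,\qquad i_n:(D_n)_\bot\to D_\bot \tag{1}$$
such that the composites $i_n\circ p_n$ form a chain whose supremum is the inclusion $D\to D_\bot$.

### 3.2 Smooth maps are $\omega$-continuous

For $t\in\mathbb R$, let $\nu(t)\in\mathbb N\cup\{\infty\}$ be the number of integers $n\ge1$ with $n|t|<1$. Thus $\nu(0)=\infty$ and $\nu(\frac1{n+1})=n$. Each set $I_n=\{t:\nu(t)\ge n\}$ is an open neighbourhood of $0$.

**Definition 3.1.** Let $\alpha_0\le\alpha_1\le\cdots$ be a chain of plots $U\to X$ of an $\omega$-ds, with supremum $\alpha_\infty$. Its *staircase* is the map
$$\mathbb R\times U\to X,\qquad (t,u)\mapsto\alpha_{\nu(t)}(u).$$
We call $X$ *intrinsic* if

- **(S)** the staircase of every chain of plots is a plot;
- **(O)** whenever $x\not\le y$, some D-open set contains $x$ but not $y$.

**Lemma 3.2.** *Suppose $X$ satisfies (S). Then every D-open set $O\subseteq X$ is upward closed. If $O$ contains the supremum of a chain, it contains a member of the chain.*

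*Proof.* Let $x\le y$ with $x\in O$. The staircase of $x,y,y,\dots$ is a plot $\mathbb R\to X$ with value $x$ for $|t|\ge1$ and value $y$ for $|t|<1$. The preimage of $O$ is open and contains $1$, so it meets $(0,1)$. Hence $y\in O$.

Suppose $\bigvee_nx_n\in O$. The preimage of $O$ under the staircase of $(x_n)$ contains $0$, so it contains some $\frac1{n+1}$. Hence $x_n\in O$. ∎

**Lemma 3.3.** *Every smooth map $f:X\to Y$ between intrinsic spaces is $\omega$-continuous.*

*Proof.* Preimages of D-open sets under $f$ are D-open. Suppose $x\le y$ and $f(x)\not\le f(y)$. Take a D-open $O$ that contains $f(x)$ but not $f(y)$. Then $f^{-1}O$ is not upward closed, contradicting Lemma 3.2. So $f$ is monotone.

Let $x=\bigvee_nx_n$ and $y=\bigvee_nf(x_n)$, so that $y\le f(x)$. If $f(x)\not\le y$, take a D-open $O$ that contains $f(x)$ but not $y$. Lemma 3.2 for $X$ gives $f(x_n)\in O$ for some $n$. Lemma 3.2 for $Y$ then gives $y\in O$, a contradiction. ∎

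**Proposition 3.4.** *Discretely ordered manifolds are intrinsic. Intrinsic spaces are closed under products, coproducts, lifting, exponentials and bilimits.*

*Proof.* In a discretely ordered manifold, chains are constant and points are closed. This gives (S) and (O).

*Products and coproducts.* For products, both conditions are checked componentwise. In a coproduct, all plots in a chain have the same open preimage of each summand, so (S) follows by gluing. A D-open subset of a summand is D-open in the coproduct, which gives (O).

*Lifting.* Let $\alpha_n:U\to X_\bot$ be a chain of plots with domains $V_n$. Its staircase is defined exactly on the open set $\bigcup_n I_n\times V_n$. On $I_n\times V_n$, it agrees with the staircase of the chain $(\alpha_{\max(n,m)}|_{V_n})_m$ of plots of $X$. Gluing gives (S). D-open subsets of $X$, including $X$ itself, are D-open in $X_\bot$. This gives (O).

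*Exponentials.* Let $\alpha_n:U\to Y^X$ be a chain of plots. We must show that $(t,u,x)\mapsto\alpha_{\nu(t)}(u)(x)$ is a morphism. It is $\omega$-continuous because each $\alpha_{\nu(t)}(u)$ is. For smoothness, take a plot $v\mapsto(t(v),u(v),x(v))$. The maps $v\mapsto\alpha_n(u(v))(x(v))$ form a chain of plots of $Y$. Precomposing their staircase with $v\mapsto(t(v),v)$ gives the required plot.

For (O), if $f\not\le g$ then $f(x)\not\le g(x)$ for some $x$. Pull a separating set back along evaluation at $x$.

*Bilimits.* Let the spaces $D_n$ in (1) be intrinsic, so that the spaces $(D_n)_\bot$ are too. Let $S$ be the staircase of a chain of plots $(\alpha_m)_m$ of $D$. Since $p_n$ is $\omega$-continuous, $p_n\circ S$ is the staircase of $(p_n\circ\alpha_m)_m$, and hence a plot. The maps $i_n\circ p_n\circ S$ therefore form a chain of plots of $D_\bot$ with supremum $S$. So $S$ is an everywhere defined plot of $D_\bot$, that is, a plot of $D$.

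If $p_n(x)\le p_n(y)$ for all $n$, then applying $i_n$ and taking suprema gives $x\le y$. So $x\not\le y$ implies $p_n(x)\not\le p_n(y)$ for some $n$. Pulling a separating set back along $p_n$ gives (O). ∎

**Theorem 3.5 (Automatic continuity).** *For all closed types $\sigma,\tau$ of the language with recursive types:*

1. *$x\le y$ in $P_\tau$ iff every D-open set containing $x$ contains $y$;*
2. *every smooth map $P_\sigma\to P_\tau$ or $P_\sigma\to(P_\tau)_\bot$ is $\omega$-continuous;*
3. *the diffeological space underlying $P_{\sigma\to\tau}$ is the space $P_\sigma\rightharpoonup P_\tau$ of all smooth partial maps.*

*Proof.* By Proposition 3.4 and induction on types, a type denotes an intrinsic space whenever its variables do. Part 1 follows from (O) and Lemma 3.2. Part 2 is Lemma 3.3. For part 3, apply Lemma 3.3 to maps $U\times P_\sigma\to(P_\tau)_\bot$. It shows that the exponentials in $\mathbf{Diff}$ and $\omega\mathbf{Diff}$ have the same elements and the same plots. ∎

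The semantics of the whole language thus lives in a full subcategory of $\mathbf{Diff}$, with the products, coproducts, exponentials and partiality monad of $\mathbf{Diff}$. For example, every smooth endomap of $\mathbb R\rightharpoonup\mathbb R$ has a least fixed point. There is also a diffeological space $D$ with $D\cong\mathbb R+(D\rightharpoonup D)$.

*Remark.* Some restriction on objects is necessary. Give $Y=\{0,1\}$ the diffeology in which all maps are plots. The endomap $\bot\mapsto0$, $0\mapsto1$, $1\mapsto0$ of $Y_\bot$ is smooth and has no fixed point.

From now on we construct elements of $P_\tau$ by checking smoothness alone.

## 4 Conservativity at low orders

### 4.1 Preliminaries

**The two hierarchies.** For simple types, define in $\mathbf{Diff}$
$$E_{\mathbf{real}}=\mathbb R,\qquad E_{\sigma\times\tau}=E_\sigma\times E_\tau,\qquad E_{\sigma\to\tau}=E_\tau^{E_\sigma}.$$
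We use two standard logical relations: $\Vdash$ between $P_\tau$ and $E_\tau$, and $\approx$ on $P_\tau$. Both are equality at $\mathbf{real}$ and are componentwise at products. At function types:

- $p\Vdash e$ iff, whenever $q\Vdash d$, the value $p(q)$ is defined and $p(q)\Vdash e(d)$;
- $p\approx p'$ iff, whenever $q\approx q'$, both $p(q)$ and $p'(q')$ are defined and $p(q)\approx p'(q')$.

We say that $p$ *realizes* $e$ if $p\Vdash e$, and that $p$ is *(hereditarily) total* if $p\approx p$. The relation $\approx$ is a partial equivalence relation. Let $T_\tau\subseteq P_\tau$ be the subspace of total elements. The quotient $T_\tau/{\approx}$ is the *extensional collapse* at $\tau$.

**Bump functions.** Fix a smooth $\beta:\mathbb R\to[0,1]$ with $\beta(0)=1$ and support in $(-1,1)$. For $j\ge1$, put
$$\beta_j(s)=\beta\big(4j^2(s-1/j)\big).$$
These functions have disjoint supports, $\beta_j(1/j)=1$, and $\beta_j(0)=0$. For each $k$, the supremum of $|\beta_j^{(k)}|$ is bounded by a polynomial in $j$.

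**Seminorms.** Below, $M$ is a finite disjoint union of Euclidean spaces, possibly of dimension $0$, and $C^\infty(M)=\mathbb R^M$ in $\mathbf{Diff}$. For an integer $r\ge1$, let $K_r\subseteq M$ be the union of the closed balls of radius $r$ about the origins. Let $\|f\|_r$ be the maximum on $K_r$ of the absolute values of the partial derivatives of $f$ of order at most $r$. Then $\|f\|_r=0$ iff $f$ vanishes on $K_r$.

**Quantifying over compact sets.** Let $g:X\times M\rightharpoonup Y$ be smooth and $K\subseteq M$ compact. Then
$$\{x\in X: g(x,y)\text{ is defined for all }y\in K\}\quad\text{is D-open.}\tag{2}$$
Indeed, along a plot $U\to X$, the domain of $g$ is open in $U\times M$, and the tube lemma applies.

### 4.2 Extending second-order functionals

For a smooth $F:U\times C^\infty(M)\to\mathbb R$, write
$$dF(u,f;h)=\frac{\partial}{\partial t}\Big|_{t=0}F(u,f+th).$$
This is homogeneous in $h$. It is smooth along every plot, being a partial derivative of a smooth function of finitely many variables. The next estimate is a standard application of the special curve lemma of [KM97]. We include the proof.

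**Lemma 4.1.** *For each $(u_0,f_0)$ there is an $r\ge1$ such that*
$$|dF(u,f;h)|\le2^r\|h\|_r$$
*for all $h$, all $u\in U$ with $|u-u_0|<2^{-r}$, and all $f$ with $\|f-f_0\|_r<2^{-r}$.*

*Proof.* Otherwise, choose a counterexample $(u_r,f_r,h_r)$ for each $r$. Rescale $h_r$ so that $dF(u_r,f_r;h_r)=1$. Then $\|h_r\|_r<2^{-r}$. Choose $r_0$ such that $U$ contains the ball of radius $2^{-r_0}$ about $u_0$, and put
$$c(s)=(u_0,f_0,0)+\sum_{r\ge r_0}\beta_r(s)\,(u_r-u_0,\ f_r-f_0,\ h_r).$$
This series and all its termwise derivatives converge locally uniformly on $\mathbb R\times M$. So $c$ is a plot, and $s\mapsto dF(c(s))$ is smooth. But this function is $1$ at each $s=1/r$ with $r\ge r_0$, and $0$ at $s=0$. ∎

**Proposition 4.2.** *Every smooth map $F:U\times C^\infty(M)\to\mathbb R$ extends to a smooth partial map $U\times(M\rightharpoonup\mathbb R)\rightharpoonup\mathbb R$.*

*Proof.* Choose $\chi_r\in C^\infty(M)$ equal to $1$ on $K_r$ and supported in $K_{r+1}$. If $K_{r+1}\subseteq\operatorname{dom}f$, then $\chi_rf$, extended by zero, lies in $C^\infty(M)$. By (2), $f\mapsto\chi_rf$ is a smooth partial map.

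For each $a=(u_0,f_0)\in U\times C^\infty(M)$, take $r$ from Lemma 4.1. Define $F_a(u,f)=F(u,\chi_rf)$ on
$$O_a=\{(u,f): K_{r+1}\subseteq\operatorname{dom}f,\ \ |u-u_0|<2^{-r},\ \ \|\chi_rf-f_0\|_r<2^{-r}\}.$$
The seminorm is continuous along plots. So $O_a$ is D-open and $F_a$ is a smooth partial map. Also $a\in O_a$.

Let $(u,f)\in O_a$, and let $g\in C^\infty(M)$ agree with $f$ on $K_r$. Then $h=g-\chi_rf$ has $\|h\|_r=0$. By Lemma 4.1, $dF(u,\chi_rf+th;h)=0$ for all $t$. Hence
$$F_a(u,f)=F(u,g).\tag{3}$$
If $(u,f)$ also lies in $O_{a'}$, with index $r'\ge r$, then (3) with $g=\chi_{r'}f$ gives $F_a(u,f)=F_{a'}(u,f)$. So the union of the maps $F_a$ is a smooth partial map. It is defined at every total argument, and (3) with $g=f$ shows that it extends $F$. ∎

### 4.3 The collapse up to order three

Consider two properties of a simple type $\tau$.

- **(A)** There is a smooth map $\pi:T_\tau\to E_\tau$ such that $p\Vdash e$ iff $p\in T_\tau$ and $\pi p=e$, and such that $p\approx p'$ iff $p,p'\in T_\tau$ and $\pi p=\pi p'$.
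- **(B)** Property (A) holds, and every plot of $E_\tau$ lifts along $\pi$ to a plot of $T_\tau$.

Under (A), the collapse injects into $E_\tau$. Under (B), it is diffeomorphic to $E_\tau$. Types of order $0$ satisfy (B), with $T_\tau=P_\tau=E_\tau=\mathbb R^d$. Property (A) is preserved by products.

**Lemma 4.3.** *If $\sigma$ satisfies (B) and $\tau$ satisfies (A), then $\sigma\to\tau$ satisfies (A).*

*Proof.* Say that $p\in P_{\sigma\to\tau}$ *tracks* a set-theoretic function $e:E_\sigma\to E_\tau$ if $p$ maps all of $T_\sigma$ into $T_\tau$ and $\pi(p(q))=e(\pi q)$ for $q\in T_\sigma$. Since $\pi:T_\sigma\to E_\sigma$ is onto, $p$ tracks at most one function.

By (A) for $\sigma$ and $\tau$, we have $p\approx p'$ iff $p$ and $p'$ track a common function. For smooth $e$, we have $p\Vdash e$ iff $p$ tracks $e$. Let $\pi p$ be the function tracked by a total $p$. It remains to show that $(p,d)\mapsto(\pi p)(d)$ is smooth on $T_{\sigma\to\tau}\times E_\sigma$.

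Take a plot $v\mapsto(p_v,d_v)$, and lift $d_v$ to a plot $q_v$ of $T_\sigma$. Then $v\mapsto p_v(q_v)$ is a plot of $T_\tau$. So $(\pi p_v)(d_v)=\pi(p_v(q_v))$ is a plot of $E_\tau$. ∎

**Theorem 4.4 (Conservativity).** *Simple types of order at most two satisfy (B). Simple types of order at most three satisfy (A).*

*Proof.* By Lemma 4.3 and induction on types, if all types of order at most $k$ satisfy (B), then all types of order at most $k+1$ satisfy (A). In particular, (A) holds up to order one.

*Step 1: uncurrying.* For each $\gamma$ of order at most one, there are a space $M$, a diffeomorphism $\iota:E_\gamma\to C^\infty(M)$ and a smooth map $\tilde\iota:P_\gamma\to(M\rightharpoonup\mathbb R)$ such that $\tilde\iota=\iota\circ\pi$ on $T_\gamma$.

This follows by induction on $\gamma$. For $\mathbf{real}$, take a point. For products, take disjoint unions. For $\sigma\to\rho$ we have $E_\sigma=P_\sigma=\mathbb R^d$, and we take $M=\mathbb R^d\times M_\rho$ with
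$$\iota(e)(x,y)=\iota(e(x))(y),\qquad\tilde\iota(q)(x,y)=\tilde\iota(q(x))(y).$$
The last expression is undefined when $q(x)$ is.

*Step 2: extension.* Let $\operatorname{ord}\tau\le2$ and $\operatorname{ord}\gamma\le1$, and let $F:U\times E_\gamma\to E_\tau$ be smooth. We claim that there is a smooth partial map $\tilde F:U\times P_\gamma\rightharpoonup P_\tau$, defined on $U\times T_\gamma$, with
$$\tilde F(u,q)\Vdash F(u,\pi q)\qquad(u\in U,\ q\in T_\gamma).$$
We use induction on $\tau$, for all $\gamma$ at once. For $\tau=\mathbf{real}$, combine Step 1 with Proposition 4.2. For products, pair the two extensions. For $\tau=\sigma\to\rho$, the type $\gamma\times\sigma$ has order at most one. Uncurry $F$ to a map $U\times E_{\gamma\times\sigma}\to E_\rho$, apply the induction hypothesis, and curry the result.

*Step 3: lifting plots.* Let $\operatorname{ord}\tau\le2$, and suppose $\tau$ satisfies (A). Given a plot $\alpha:U\to E_\tau$, apply Step 2 with $\gamma=\mathbf{real}$ and $F(u,x)=\alpha(u)$. Then $u\mapsto\tilde F(u,0)$ is a plot of $T_\tau$ that lifts $\alpha$. So $\tau$ satisfies (B).

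We obtain in turn (B) up to order one, (A) up to order two, (B) up to order two, and (A) up to order three. ∎

Every total smooth primitive of a simple type of order at most two therefore has an interpretation in $\omega\mathbf{Diff}$. After adding any number of them, first-order programs still denote smooth functions with open domains.

## 5 A smooth functional with no realizer

### 5.1 Preliminaries

Define the pure types by $\underline0=\mathbf{real}$ and $\underline{k+1}=\underline k\to\mathbf{real}$. Write $E_k$, $P_k$ and $T_k$ for the associated spaces. Then $T_1=E_1=C^\infty(\mathbb R)$. An element of $P_2$ is total iff its domain contains $E_1$, and in that case it realizes its restriction to $E_1$.

Write $\bar m\in E_1$ for the constant function $m$, and let $\varphi_j(x)=\sin(jx)$. Fix a smooth $\theta:\mathbb R\to[0,1]$ with $\theta(x)=0$ for $|x|\le1$ and $\theta(x)=1$ for $|x|\ge2$. All its derivatives are bounded.

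Let $\mathsf{diff}:P_1\to P_1$ send $f$ to $f'$, with the same domain. This map is smooth, so it belongs to the model.

### 5.2 The functional

For $F\in E_2$ and $j\ge2$, define
$$c_j(F)=\frac{d}{dt}\Big|_{t=0}F(t\varphi_j),\qquad A_j(F)=\sum_{m=1}^{j}\theta\!\left(\frac{c_j(F)}{j^m}\right)F(\bar m).$$
Our example is
$$\Psi=\sum_{j\ge2}2^{-j}A_j.$$
In Section 6 we will also use the curve
$$\kappa(s)=\sum_{j\ge2}\beta_j(s)\,2^{-j}A_j\qquad(s\in\mathbb R).$$

**Proposition 5.1.** *The functional $\Psi$ belongs to $E_3$, and $\kappa$ is a plot of $E_3$.*

*Proof.* Let $u\mapsto F_u$ be a plot of $E_2$, viewed as a smooth map $F:U\times C^\infty(\mathbb R)\to\mathbb R$. Fix a closed ball $L\subseteq U$. For each multi-index $k$, the map $\partial_u^kF$ is again smooth, and
$$\partial_u^k\,c_j(F_u)=d(\partial_u^kF)(u,\bar0;\varphi_j).$$
We have $2^r\|\varphi_j\|_r\le j^{2r}$ for $j\ge2$. By Lemma 4.1 and compactness of $L$, there is an integer $R_k$ such that
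$$|\partial_u^k\,c_j(F_u)|\le j^{R_k}\qquad(u\in L,\ j\ge2).\tag{4}$$

By (4) with $k=0$, all summands of $A_j(F_u)$ with $m\ge R_0$ vanish on $L$, for every $j$. The remaining summands involve only the finitely many smooth functions $u\mapsto F_u(\bar m)$ with $m<R_0$. By (4), the chain rule and the product rule, each partial derivative of $u\mapsto A_j(F_u)$ is therefore bounded on the interior of $L$ by a polynomial in $j$.

The derivatives of $\beta_j$ are also polynomially bounded. Because of the factor $2^{-j}$, the series for $\Psi(F_u)$ and $\kappa(s)(F_u)$ converge locally uniformly with all their termwise derivatives. They are therefore smooth in $u$ and in $(s,u)$, respectively. ∎

### 5.3 Every extension breaks first-order smoothness

Define families of elements of $P_2$, for $s,t\in\mathbb R$ and $n\ge1$, by
$$\begin{aligned}
\zeta(s)&=\lambda f.\ 0\cdot\log\big(1-s\,f(0)\big),\\
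\xi_n(t)&=\lambda f.\ \mathbf{let}\ w=t^2+(f(0)-n)^2\ \mathbf{in}\\
&\qquad\quad t\,f^{(2n+1)}(0)+t^2\exp(1/w)+0\cdot\log\big(n-f(0)+\sqrt w\big).
\end{aligned}$$
Here $\sqrt w$ abbreviates $\exp(\frac12\log w)$, and $f^{(2n+1)}$ abbreviates $2n+1$ applications of $\mathsf{diff}$. Evaluation is call-by-value, so the terms multiplied by $0$ serve to restrict the domain. These are recursion-free programs over arithmetic, $\exp$, $\log$ and $\mathsf{diff}$. In particular, $\zeta$ and $\xi_n$ are plots of $P_2$.

The next theorem assumes no smoothness, continuity or monotonicity of the extension.

**Theorem 5.2 (No extension at order three).** *Let $\psi$ be any partial function from the set $P_2$ to $\mathbb R$ such that $\psi(p)=\Psi(F)$ whenever $p\Vdash F$. Then at least one of the following holds.*

1. *The function $s\mapsto\psi(\zeta(s))$ is defined at $0$ but at none of the points $1/n$.*
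2. *For some $n$, the function $t\mapsto\psi(\xi_n(t))$ is defined on all of $\mathbb R$ and is unbounded on every neighbourhood of $0$.*

*If $\psi$ is $\omega$-continuous, the second alternative holds. In particular, $\Psi$ has no realizer in $P_3$.*

*Proof.* The functional $\zeta(0)$ is zero on $\{f:0\in\operatorname{dom}f\}$. It is total, so $\psi(\zeta(0))$ is defined. The functional $\zeta(1/n)$ is its restriction to $\{f:f(0)<n\}$. These restrictions form a chain with supremum $\zeta(0)$. So the first alternative fails if $\psi$ is $\omega$-continuous.

Suppose the first alternative fails, and choose $n\ge1$ such that $\psi(\zeta(1/n))$ is defined. We show that this $n$ satisfies the second.

For $t=0$, we have $w=(f(0)-n)^2$. The conditions $w>0$ and $n-f(0)+\sqrt w>0$ hold together exactly when $f(0)<n$. On that domain the value is $0$. Thus $\xi_n(0)=\zeta(1/n)$, and $\psi(\xi_n(0))$ is defined.

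For $t\ne0$, we have $\sqrt w>|f(0)-n|$, so $\xi_n(t)$ is total. It realizes
$$F_t(f)=t\,f^{(2n+1)}(0)+t^2\exp\frac1{t^2+(f(0)-n)^2}.$$
Hence $\psi(\xi_n(t))=\Psi(F_t)$, and $\psi\circ\xi_n$ is defined everywhere.

Since $\varphi_j(0)=0$, the second summand of $F_t$ does not contribute to $c_j$. The first summand vanishes on constants. Therefore
$$c_j(F_t)=(-1)^n\,t\,j^{2n+1},\qquad F_t(\bar m)=t^2\exp\frac1{t^2+(m-n)^2}>0.$$
So every summand in the definition of $\Psi(F_t)$ is nonnegative.

Take $j\ge\max(n,2)$ and $t=1/j$. Then $|c_j(F_t)|/j^n=j^n\ge2$, so the summand $m=n$ of $A_j(F_t)$ equals $F_t(\bar n)$. It follows that
$$\psi(\xi_n(1/j))\ \ge\ 2^{-j}j^{-2}\exp(j^2)\ \longrightarrow\ \infty.$$

Finally, if $\psi\in P_3$, then $\psi\circ\zeta$ and $\psi\circ\xi_n$ are smooth with open domains. This excludes both alternatives. ∎

This limits the higher-order primitives to which the correctness theorem of [Vák20] can be extended. Suppose we add $\mathsf{diff}$ and a primitive that computes $\Psi$ on total arguments, and whose result depends only on the denotation of its argument. Then some recursion-free program of type $\mathbf{real}\to\mathbf{real}$ fails to compute a smooth function on an open domain. No choice of AD rule for the primitive can repair this. In the total semantics, by contrast, both primitives are smooth.

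## 6 A total element that represents no smooth functional

### 6.1 The fourth-order example

For $n\ge1$ and $t,s\in\mathbb R$, define the total element
$$h_n(t,s)=\lambda f.\ t\,f^{(2n+1)}(0)+s\,\beta(f(0)-n)$$
of $P_2$. Let $\ell_n(t)$ be the restriction of $h_n(t,0)$ to $\{f:f(0)<n-1\}$. Then $\ell_n$ is a plot of $P_2$. Since $\beta(f(0)-n)=0$ on this domain,
$$\ell_n(t)\le h_n(t,s)\qquad\text{for all }s.\tag{5}$$

For $n,j\ge1$, define smooth partial maps $P_3\rightharpoonup\mathbb R$ by
$$b_{n,j}(\psi)=\psi(h_n(1/j,1))-\psi(h_n(1/j,0)),\qquad B_j(\psi)=\prod_{n=1}^{j}\big(2^j\,b_{n,j}(\psi)\big)^2.$$
They are defined on all total $\psi$.

**Theorem 6.1 (A new total element at order four).** *There is a total $\Theta\in P_4$ with $\Theta(\psi)=\sum_{j\ge1}B_j(\psi)$ for every total $\psi\in P_3$. It realizes no element of $E_4$.*

*Proof.* *Construction.* For $1\le N\le J$, let $\Theta_{N,J}$ be the restriction of $\sum_{j=1}^JB_j$ to
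$$\{\psi:\psi(\ell_N(t))\text{ is defined for all }t\in[0,1/J]\}.$$
This set is D-open by (2), so $\Theta_{N,J}$ is a smooth partial map.

If $\Theta_{N,J}(\psi)$ is defined, then (5) and monotonicity of $\psi$ give $b_{N,j}(\psi)=0$ for all $j\ge J$. As $N\le J$, it follows that
$$B_j(\psi)=0\quad\text{whenever }j\ge J\text{ and }B_j(\psi)\text{ is defined.}\tag{6}$$
By (6), any two of the maps $\Theta_{N,J}$ agree where both are defined. Let $\Theta$ be their union. It is a smooth partial map, so it lies in $P_4$ by Theorem 3.5.

*Totality.* Let $\psi$ be total. The elements $\ell_N(0)$ form a chain whose supremum is the total element $\zeta(0)$. By $\omega$-continuity, $\psi(\ell_N(0))$ is defined for some $N$. The domain of $\psi\circ\ell_N$ is open, so it contains $[0,1/J]$ for some $J\ge N$. Hence $\Theta(\psi)$ is defined, and by (6) it equals $\sum_{j\ge1}B_j(\psi)$. This sum depends only on the values of $\psi$ at total arguments. So $\psi\approx\psi'$ implies $\Theta(\psi)=\Theta(\psi')$, and $\Theta$ is total.

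*Values along $\kappa$.* For $j\ge2$, the formula for $A_j$ makes sense for every $p\in P_2$ that is defined at $\bar0,\dots,\bar j$. The derivative $c_j(p)$ exists because $t\mapsto p(t\varphi_j)$ is smooth on a neighbourhood of $0$. Along a plot $u\mapsto p_u$, the function $(u,t)\mapsto p_u(t\varphi_j)$ is smooth on an open set. So the formula defines a smooth partial map on $P_2$. Multiplying it by $2^{-j}$ gives a realizer $\psi_j$ of $\kappa(1/j)=2^{-j}A_j$. This realizer is total by Theorem 4.4.

Let $1\le n\le j$, and let $H\in E_2$ be the functional realized by $h_n(1/j,s)$. Then $H(\bar n)=s$, and $H(\bar m)=0$ for integers $m\ne n$. Also $|c_j(H)|/j^n=j^n\ge2$. Hence $A_j(H)=s$.

It follows that $b_{n,j}(\psi_j)=2^{-j}$ for all $n\le j$, so $B_j(\psi_j)=1$. The other terms of the series are nonnegative. Thus
$$\Theta(\psi_j)\ge1\qquad(j\ge2).$$
The everywhere zero element of $P_3$ realizes $\kappa(0)=0$, and $\Theta$ sends it to $0$.

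Suppose $\Theta\Vdash e$ for some $e\in E_4$. Then $e(\kappa(1/j))\ge1$ for all $j\ge2$, while $e(\kappa(0))=0$. But $e\circ\kappa$ is smooth by Proposition 5.1, a contradiction. ∎

*Remark.* Each $\kappa(s)$ is a scalar multiple of some $A_j$, so it has a realizer. The proof shows that $\kappa$ has no lift to a plot of $T_3$ near $0$, since $\Theta$ would be discontinuous along such a lift. So the collapse at $\underline3$ is a proper subset of $E_3$, and its diffeology is strictly finer than the subspace diffeology.

### 6.2 Arbitrary simple types

A closed term of the simply typed $\lambda$-calculus with products and real constants has a denotation in both hierarchies. By the fundamental lemma of logical relations, its call-by-value denotation in $P$ is defined and total, and realizes its denotation in $E$.

Write $\sigma\lhd\tau$ if there are such terms $\mathsf{in}:\sigma\to\tau$ and $\mathsf{out}:\tau\to\sigma$ for which $\mathsf{out}\circ\mathsf{in}$ denotes the identity in both hierarchies. This relation is reflexive and transitive. The following lemma is the usual reduction to pure types.

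**Lemma 6.2.** *If $\operatorname{ord}\tau\ge k$, then $\underline k\lhd\tau$.*

*Proof.* Every simple type has a closed value $z$. The maps $x\mapsto(x,z)$ and projection give $\sigma\lhd\sigma\times\rho$, and likewise $\rho\lhd\sigma\times\rho$. The maps $x\mapsto\lambda y.x$ and $f\mapsto f(z)$ give $\rho\lhd(\sigma\to\rho)$. If $\sigma\lhd\sigma'$ and $\rho\lhd\rho'$, then
$$f\mapsto\mathsf{in}\circ f\circ\mathsf{out},\qquad g\mapsto\mathsf{out}\circ g\circ\mathsf{in}$$
give $(\sigma\to\rho)\lhd(\sigma'\to\rho')$.

Now use induction on $\tau$, for all $k$ at once. The case $\mathbf{real}$ is trivial. In a product, some factor has order at least $k$. For $\tau=\sigma\to\rho$ with $\operatorname{ord}\rho\ge k$, we have $\underline k\lhd\rho\lhd\tau$. Otherwise $k\ge1$ and $\operatorname{ord}\sigma\ge k-1$. Then $\underline{k-1}\lhd\sigma$ and $\underline0\lhd\rho$, so $\underline k\lhd\tau$. ∎

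**Theorem 6.3 (Limits of conservativity).** *Let $\tau$ be a simple type.*

1. *Every element of $E_\tau$ has a realizer iff $\operatorname{ord}\tau\le2$. In that case $T_\tau/{\approx}$ is diffeomorphic to $E_\tau$.*
2. *Every total element of $P_\tau$ realizes an element of $E_\tau$ iff $\operatorname{ord}\tau\le3$.*

*Proof.* The positive statements are Theorem 4.4.

If $\operatorname{ord}\tau\ge3$, then $\underline3\lhd\tau$. A realizer $p$ of $\mathsf{in}(\Psi)\in E_\tau$ would give a realizer $\mathsf{out}(p)$ of $\Psi$. This contradicts Theorem 5.2.

If $\operatorname{ord}\tau\ge4$, then $\underline4\lhd\tau$, and $\mathsf{in}(\Theta)\in P_\tau$ is total. If it realized $e$, then $\Theta=\mathsf{out}(\mathsf{in}(\Theta))$ would realize $\mathsf{out}(e)$. This contradicts Theorem 6.1. ∎

*Remark.* The classification concerns simple types over the reals. With a type of natural numbers, realizability fails at order two for an elementary reason. The space $\mathbb N^{\mathbb N}$ in $\mathbf{Diff}$ has only locally constant plots, so the test for being the zero sequence is smooth. No $\omega$-continuous map computes that test.

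## 7 Related work and concluding remarks

The closest work is [Vák20], which introduces the partiality monad and the category $\omega\mathbf{Diff}$ and establishes conservativity for first-order programs. The total hierarchy is the semantics of [HSV20]. We know of no earlier comparison of the two at higher types.

Adding an order to a category of concrete sheaves is a common way to model recursion. It is used for quasi-Borel spaces [VKS19] and for piecewise analytic maps [HLMS23], and is developed in general in [MMS22]. Theorem 3.5 shows that for diffeological spaces with open domains, the added order is determined by the plots at every type. Lucatelli Nunes and Vákár [LV22] simplify the model in the other direction. They keep the $\omega$-cpos, drop the diffeology, and recover differentiability by a logical relation.

The idea that continuity can follow from other structure is old. It appears in the Myhill–Shepherdson theorem [MS55], in synthetic domain theory [Hyl91], and in topological domain theory [BSS07]. Lemmas 3.2 and 3.3 follow that familiar pattern. Our contribution there is Proposition 3.4: in the interpretation of every type, chains of plots can themselves be traversed by plots.

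Comparing a total hierarchy with the collapse of a partial one goes back to Ershov [Ers77]; see also Berger [Ber93]. Normann showed that the collapse of the interval-domain hierarchy gives all continuous functionals over the reals; see [Nor05, §2]. The alternation of extension and lifting in Section 4.3 is the standard method in this area. Its analytic input, Lemma 4.1, belongs to convenient calculus [KM97].

The nearest negative result concerns two representations of exact real numbers. Bauer, Escardó and Simpson [BES02] proved that the hierarchies based on intervals and on digit streams agree up to level two. Using a reduction of Normann [Nor05], Schröder [Sch10] proved that they differ from level three on. His obstruction is a shortage of clopen sets in a space of continuous functionals. It concerns different hierarchies and does not give a smooth example. Our obstruction comes from the unbounded order of distributions, and Theorem 6.1 adds a failure in the opposite direction.

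Three questions remain. We have not characterized the realizable elements of $E_3$. We do not know whether $\mathsf{diff}$ can be removed from the test programs of Theorem 5.2 by choosing a different functional. Finally, it would be useful to have a model of recursion whose collapse is the whole smooth hierarchy. By Theorem 5.2, such a model cannot be obtained by keeping $P_2$ and admitting more third-order maps, if first-order programs are to remain smooth on open domains.
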